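\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
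\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Necessary and Sufficient Conditions for Horizon-Free Convergence of IEKS-ADMM in $L_1$-Regularized State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The IEKS-ADMM method of Gao, Tronarp, and S\"arkk\"a estimates a sparse trajectory of a nonlinear system by running the iterated extended Kalman smoother (IEKS) inside the alternating direction method of multipliers (ADMM). A smoother pass costs $\mathcal O(T)$ operations for $T$ time steps, but the available convergence theorems control neither the number of passes nor the basin of attraction as $T$ grows. In this paper, we determine when both are independent of $T$. Two conditions are sufficient: a uniform error bound at the local minimizer, and a one-sided bound on the residual curvature in the null space of the analysis operator. The method then converges linearly from a tube of fixed width, with a horizon-free penalty and rate. The operator may have any rank, the initial multiplier need not be accurate, and a single smoother pass per iteration is enough. Conversely, horizon-free linear convergence of the outer and inner loops implies the two conditions. We also give explicit penalty thresholds with optimal constants, and an example showing that the threshold in the original theorem is too small.
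\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ONG} data records are common in tracking and dynamic imaging, and Kalman smoothers are attractive there because their cost is linear in the number $T$ of time steps. Gao, Tronarp, and S\"arkk\"a \cite{GTS} carried this scaling over to nonlinear estimation with an analysis $L_1$-penalty. Their IEKS-ADMM method treats the state subproblem of ADMM \cite{Boyd} by the IEKS, which is a Gauss--Newton (GN) method \cite{Bell}. Their main theorem \cite[Lemma~3 and Theorem~2]{GTS} asserts convergence to a local minimum when the analysis operator has full row or column rank, the penalty parameter exceeds a threshold, the residuals are small, and the inner loop is run to convergence. It gives no rate or basin for the outer iteration. Later papers cover constraints and group penalties \cite{GTS2,Gao3}.

The theory of nonconvex ADMM has since moved beyond the surjectivity and range conditions of \cite{LiPong,WYZ}. Xie, Yang, and Li \cite{Xie} prove local linear convergence for polyhedral penalties. They solve the subproblems exactly, and they assume a strong second-order condition and a start near a primal--dual solution. Lin, Yang, Chen, and Ma \cite{Lin} prove global convergence for large fixed penalties under a subtransversality condition that allows nonunique multipliers. They obtain a linear rate under a Kurdyka--{\L}ojasiewicz condition, with constants that may depend on the sequence of iterates. For the splitting considered here, their state update is a gradient step or, if the operator is injective, an exact solve. Both papers concern one problem of fixed dimension.

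Such results do not show that the total cost is linear in $T$. The required penalty and the number of iterations could grow with $T$. Moreover, an initial trajectory with a fixed error per time step is at Euclidean distance of order $\sqrt T$ from the solution, so it eventually lies outside every Euclidean ball of fixed radius. For smooth dynamic programs, estimates that are uniform over the stages are known from the exponential decay of sensitivity \cite{NaAn,Shin}. They give uniform local linear rates for overlapping decomposition methods \cite{NSAZ,NAK}. That theory assumes uniform second-order conditions together with controllability or linear independence of the constraints. It does not cover ADMM, dependent rows of the analysis operator, or a start without a multiplier estimate.

Here we characterize horizon-free local convergence of IEKS-ADMM. Our contributions are the following.
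\begin{enumerate}
\item We prove linear convergence at every time step, with a penalty, a rate, and a basin in the maximum norm that are independent of $T$ (Theorem~\ref{thm:main}). No rank condition, convexity, strict complementarity, or multiplier estimate is used. The number of smoother passes may vary freely between iterations.
\item We show that the two hypotheses of this result are necessary, including the uniformity of their constants (Theorem~\ref{thm:nec}).
\item For starts near a primal--dual solution, we give explicit conditions on the penalty whose constants cannot be improved (Theorem~\ref{thm:sharp}).
\item We verify the hypotheses for well-conditioned models with small noise (Corollary~\ref{cor:noise}), and we give a counterexample to the full-column-rank case of the theorem in \cite{GTS}.
\end{enumerate}
All our results are local in the state. We make no claim about arbitrary initial trajectories.

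The remainder of this section fixes the problem and the algorithm. Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:ext} treats necessity, explicit penalties, and complexity, and Section~\ref{sec:ex} contains the examples. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a time series $\x=(\x_1,\dots,\x_T)$ we put $\|\x\|_{\max}=\max_t\|\x_t\|$. A subscript $t$ selects a time block, a subscript $i$ selects a scalar entry, and a superscript $k$ counts outer iterations. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Problem Formulation}
The model is $\x_t=\mathbf a_t(\x_{t-1})+\mathbf q_t$, $\mathbf y_t=\mathbf h_t(\x_t)+\mathbf r_t$, with $\x_t\in\mathbb R^{n_x}$, $\mathbf y_t\in\mathbb R^{n_y}$, and noise covariances $\mathbf Q_t,\mathbf R_t\succ0$. We include the prior by letting $\mathbf a_1$ be its mean and $\mathbf Q_1$ its covariance. With the residuals
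\[
\bm\phi_t(\x)=\big(\mathbf Q_t^{-1/2}(\x_t-\mathbf a_t(\x_{t-1})),\ \mathbf R_t^{-1/2}(\mathbf y_t-\mathbf h_t(\x_t))\big),
\]
the objective is
\begin{equation}
F(\x)=\theta_1(\x)+g(\Om\x),\qquad \theta_1(\x)=\frac12\sum_{t=1}^T\|\bm\phi_t(\x)\|^2,\qquad g=\lambda\|\cdot\|_1 .
\end{equation}
Here $\lambda>0$ and $\Om=\operatorname{blkdiag}(\Om_1,\dots,\Om_T)$ with arbitrary $\Om_t\in\mathbb R^{p_t\times n_x}$. We have $\partial F(\x)=\nabla\theta_1(\x)+\Om^\top\partial g(\Om\x)$.

Let $\cB$ be the cube $\{\et:|\eta_i|\le\lambda\text{ for all }i\}$. Then $\et\in\partial g(\w)$ if and only if $\et\in\cB$ and $\ip{\et}{\w}=g(\w)$. Throughout, $\x^\star$ is a stationary point of $F$ and $\w^\star=\Om\x^\star$. A multiplier is a vector $\et^\star\in\partial g(\w^\star)$ with $\nabla\theta_1(\x^\star)+\Om^\top\et^\star=0$. Since $\ip{\et}{\w^\star}=\ip{\Om^\top\et}{\x^\star}$, the set of all multipliers is
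\begin{equation}\label{eq:mult}
\cM=\{\et\in\cB:\Om^\top\et=\Om^\top\et^\star\}.
\end{equation}

\subsection{Variable Splitting}
For a penalty $\rho>0$, iteration $k\ge1$ of ADMM computes an approximate minimizer $\x^k$ of
\[
f_k(\x)=\theta_1(\x)+\frac\rho2\|\Om\x-\w^{k-1}+\et^{k-1}/\rho\|^2
\]
and then sets
\begin{equation}\label{eq:admm}
\w^k=\mathop{\arg\min}_{\w}\ g(\w)+\frac\rho2\|\Om\x^k-\w+\et^{k-1}/\rho\|^2,\qquad
\et^k=\et^{k-1}+\rho(\Om\x^k-\w^k).
\end{equation}
Our multiplier is the negative of that in \cite{GTS}, so that $\et^k\in\partial g(\w^k)$ for $k\ge1$.

\subsection{The Iterated Extended Kalman Smoother}
Let $\mathbf J$ be the Jacobian of the stacked residuals, fix $\tau\ge0$, and define
\[
\bH(\x)=\nabla^2\theta_1(\x),\quad \bG(\x)=\mathbf J(\x)^\top\mathbf J(\x),\quad \bM(\x)=\bG(\x)+\tau\bI,\quad \bB(\x)=\bM(\x)+\rho\Om^\top\Om .
\]
These matrices are block tridiagonal. When the argument is omitted, it is $\x^\star$. We also put $\bS=\bM-\bH$. A \emph{pass} is the step
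\begin{equation}\label{eq:pass}
\bxi\mapsto\bxi-\bB(\bxi)^{-1}\nabla f_k(\bxi),
\end{equation}
which is computed by one run of a Kalman smoother with pseudo-measurements \cite{Bell,GTS}. The algorithm of \cite{GTS} has $\tau=0$, and $\tau>0$ gives its Levenberg--Marquardt variant \cite{Gao3}.

IEKS-ADMM obtains $\x^k$ from $\x^{k-1}$ by $i_k\in\{1,2,\dots,\infty\}$ passes, where $i_k=\infty$ means taking the limit. Any inner stopping rule that performs at least one pass is thus included.

\section{Horizon-Free Convergence of IEKS-ADMM}\label{sec:conv}

\subsection{Assumptions}
Hoffman's theorem \cite{Hoffman} states that the distance from $\z$ to a nonempty polyhedron $\{\z':\mathbf A\z'\le\mathbf b\}$ is at most $C\|(\mathbf A\z-\mathbf b)_+\|$, where $C$ depends only on $\mathbf A$. We apply it to each time block, using \eqref{eq:mult}. This gives a constant $\chi=\max_t\chi(\Om_t)$, where $\chi(\Om_t)$ depends only on the matrix $\Om_t$, such that
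\begin{align}
\dist(\z,\{\z':\Om\z'\in\mathcal P\})&\le\chi\dist(\Om\z,\mathcal P),\label{eq:H1}\\
\dist(\et,\cM)&\le\chi\|\Om^\top(\et-\et^\star)\|\label{eq:H2}
\end{align}
for all $\z$, all $\et\in\cB$, and all products $\mathcal P\ni0$ of closed, possibly unbounded, intervals. Both inequalities hold block by block. Taking $\mathcal P=\{0\}$ shows that the pseudoinverse satisfies $\|\Om^+\|\le\chi$.

Let $\cT(r)=\{\x:\|\x-\x^\star\|_{\max}\le r\}$ be the tube of radius $r$.

\begin{assumption}[Regularity]\label{as:reg}
On $\cT(R)$ the residuals are $C^2$ and, for $\bX\in\{\bH,\bM\}$,
\[
\|\bX(\x)\|\le L,\qquad\|\bX(\x)-\bX(\x')\|\le\omega(\|\x-\x'\|_{\max}),
\]
where $\omega$ is nondecreasing and $\omega(0+)=0$. Also $\|\Om_t\|\le L$ and $\lambda\sqrt{p_t}\le L$ for all $t$.
\end{assumption}

\begin{assumption}[Error bound]\label{as:eb}
The point $\x^\star$ is a local minimizer of $F$, and $\dist(0,\partial F(\x))\ge\mu\|\x-\x^\star\|$ whenever $\|\x-\x^\star\|\le R$, where $\mu>0$.
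\end{assumption}

\begin{assumption}[Residual curvature]\label{as:gn}
$\z^\top(2\bM-\bH)\z\ge\mu\|\z\|^2$ for all $\z\in\ker\Om$.
\end{assumption}

We call a constant \emph{horizon-free} if it depends only on $L,\omega,R,\chi$, and $\mu$. Because the matrices are block tridiagonal, the bounds on $\bH$ and $\bM$ follow from bounds on the individual $\bm\phi_t$ and their first three derivatives. The constant $\chi$ does not depend on $T$ if the $\Om_t$ come from a fixed finite set.

Assumption~\ref{as:eb} is imposed only on a Euclidean ball, and it allows $\bH$ to be indefinite. Assumption~\ref{as:gn} is implied by the small-residual condition of \cite[Lemma~2]{GTS} at $\x^\star$, namely that $\|\bH-\bG\|$ is less than the smallest eigenvalue of $\bG+\rho\Om^\top\Om$. It holds automatically if $\Om$ is injective or $2\tau\ge\|\bH\|+\mu$.

\subsection{Weighted Estimates}
Unless stated otherwise, all constants in this section and in its proofs are horizon-free. An error bound at a local minimizer is known to imply quadratic growth \cite{DMN}. We need this with a radius that does not depend on the neighborhood in which $\x^\star$ is minimal.

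\begin{lemma}[Uniform growth]\label{lem:growth}
Under Assumptions \ref{as:reg} and \ref{as:eb}, there are $c_0>0$ and $R_1\in(0,R]$ such that $F(\x)\ge F(\x^\star)+c_0\|\x-\x^\star\|^2$ for $\|\x-\x^\star\|\le R_1$. In particular, $\z^\top\bH\z\ge2c_0\|\z\|^2$ on $\ker\Om$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:growth}.\end{proof}

To pass from balls to tubes we use exponential weights, a device due to Combes and Thomas \cite{CT}. For a center $t_0\in\{1,\dots,T\}$ and $\alpha\in(0,1]$, let $\bW$ multiply time block $t$ by $W_t=\exp(-\alpha|t-t_0|)$. Note that $\bW\Om=\Om\bW$.

\begin{lemma}[From balls to tubes]\label{lem:tube}
Under Assumptions \ref{as:reg} and \ref{as:eb}, there are $\alpha_0>0$ and $r_0\in(0,R]$ with the following property. If $\alpha\le\alpha_0$, $\x\in\cT(r_0)$, $\et\in\partial g(\Om\x)$, and $\e=\bW(\x-\x^\star)$, then for every center
\begin{align}
\|\e\|&\le C\|\bW(\nabla\theta_1(\x)+\Om^\top\et)\|,\label{eq:web}\\
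c\|\e\|^2&\le\tfrac12\ip{\e}{\bH\e}+\ip{\bW(\et-\et^\star)}{\bW\Om\x}.\label{eq:wqg}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:tube}.\end{proof}

Fix $\et^\star\in\cM$ and define the weighted errors and their increments by
\begin{gather*}
\e^k=\bW(\x^k-\x^\star),\qquad \vv^k=\bW(\w^k-\w^\star),\qquad \uu^k=\bW(\et^k-\et^\star)/\rho,\\
\dd^k=\vv^k-\vv^{k-1},\qquad \s^k=\uu^k-\uu^{k-1},\qquad N_k=\|\dd^k\|^2+\|\s^k\|^2 .
\end{gather*}
For $k\ge1$, the updates \eqref{eq:admm} give
\begin{gather}
\Om\e^k=\vv^k+\s^k,\qquad \Om(\e^{k+1}-\e^k)=\dd^{k+1}+\s^{k+1}-\s^k,\label{eq:feas}\\
\bW\nabla f_k(\x^k)=\bW(\nabla\theta_1(\x^k)-\nabla\theta_1(\x^\star))+\rho\Om^\top(\uu^k+\dd^k).\label{eq:grad}
\end{gather}
The map $\partial g$ is monotone in each entry, so monotonicity survives the weighting. Hence $\ip{\uu^k}{\vv^k}\ge0$ for $k\ge1$, and $\ip{\dd^k}{\s^k}\ge0$ for $k\ge2$. Since $\uu^k+\vv^k=\Om\e^k+\uu^{k-1}$, it follows that
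\begin{equation}\label{eq:onestep}
\|\uu^k\|^2+\|\vv^k\|^2\le\|\Om\e^k+\uu^{k-1}\|^2 .
\end{equation}

For $r_1\in(0,R]$, put $\epsilon=\omega(r_1)+4\alpha L$. We call iteration $k$ \emph{confined} if all its linearization points and $\x^k$ exist and lie in $\cT(r_1)$. The next lemma controls the smoother regardless of the number of passes.

\begin{lemma}[Inner loop]\label{lem:inner}
Let Assumption~\ref{as:reg} hold and let $\bB\pm\bS\succeq\nu\bI$ with $\nu>0$. There are $\epsilon_0,\vartheta\in(0,1)$ and $C$, depending only on $L,\chi,\nu$, and a norm with $\|\cdot\|\le|\cdot|\le C\|\cdot\|$ in which $\bB^{-1}\bS$ has norm less than $\vartheta$. Let $\epsilon\le\epsilon_0$ and $\x^0\in\cT(r_1)$, and put $\sigma_k=|\bW\bB(\x^{k-1})^{-1}\nabla f_k(\x^{k-1})|$. Then:
\begin{enumerate}
\item[(a)] $\sigma_1\le C(\|\e^0\|+\|\uu^0\|+\|\Om\e^0-\vv^0\|)$.
\item[(b)] If iteration $k$ is confined, then, with $\bm\gamma^k=\bH\e^k+\rho\Om^\top(\uu^k+\dd^k)$,
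\begin{gather}
\|\e^k-\e^{k-1}\|+\|\bW\nabla f_k(\x^k)\|\le C\sigma_k,\qquad\|\bm\gamma^k\|\le C\sigma_k+\epsilon\|\e^k\|,\label{eq:in1}\\
\sigma_{k+1}\le\vartheta\sigma_k+C\sqrt{N_k}.\label{eq:in2}
\end{gather}
\item[(c)] If $\|\e^{k-1}\|+\sigma_k/(1-\vartheta)\le r_1$ for every center, then iteration $k$ is confined.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:inner}.\end{proof}

For the outer loop we use a residual and a weighted Lagrangian,
\[
Y_k=\rho N_k+\sigma_k^2,\qquad \ell_k=\tfrac12\ip{\e^k}{\bH\e^k}+\rho\ip{\uu^k}{\bW\Om\x^k}.
\]
Since $\et^k\in\cB$ and $\et^\star\in\partial g(\w^\star)$, we have $\ip{\uu^k}{\bW\w^\star}\le0$. Therefore
\begin{equation}\label{eq:lup}
\ell_k\le\tfrac L2\|\e^k\|^2+\rho\|\Om^\top\uu^k\|\,\|\e^k\|.
\end{equation}

\begin{lemma}[Outer loop]\label{lem:outer}
Under Assumptions \ref{as:reg}--\ref{as:gn}, there are $\alpha,r_1,\nu>0$ and $\rho_1\ge1$ such that Lemma~\ref{lem:inner} applies for all $\rho\ge\rho_1$. If, in addition, $\et^0\in\cB$ and iterations $1,\dots,n$ are confined, then for $1\le j\le n$
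\begin{gather}
\|\e^j\|^2+\max(\ell_j,0)\le C\rho Y_j,\label{eq:out1}\\
\max_{j\le k\le n}\|\e^k\|^2+\sum_{k=j}^nY_k\le C\big(\max(\ell_j,0)+Y_j\big).\label{eq:out2}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:outer}.\end{proof}

\subsection{Convergence of IEKS-ADMM}
We call a start \emph{admissible} if $\et^0\in\cB$ and $\rho\|\Om\x^0-\w^0\|_{\max}\le L$. The cold start $\w^0=\Om\x^0$, $\et^0=0$ is admissible. The initial error as seen from time $t$ is
\[
D_t=\Big(\sum_{t'=1}^T\exp(-2\alpha|t'-t|)\,\big\|(\x^0_{t'},\w^0_{t'},\et^0_{t'})-(\x^\star_{t'},\w^\star_{t'},\et^\star_{t'})\big\|^2\Big)^{1/2}.
\]

\begin{theorem}[Horizon-free convergence]\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:gn}, there are horizon-free $\rho_0,r,\alpha,c,C>0$, with $c<\rho_0$, for which the following holds. Take any $\rho\ge\rho_0$, any admissible start with $\|\x^0-\x^\star\|_{\max}\le r$, and any $i_k\in\{1,2,\dots,\infty\}$. Then IEKS-ADMM is well defined, $\et^k$ tends to some $\et^\infty\in\cM$, and
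\begin{equation}\label{eq:main}
\|\x^k_t-\x^\star_t\|+\|\w^k_t-\w^\star_t\|+\|\et^k_t-\et^\infty_t\|\le C\rho^{5/2}(1-c/\rho)^kD_t
\end{equation}
for all $k\ge1$, all $t$, and every choice of $\et^\star\in\cM$ in $D_t$. Moreover, with $(\w,\et)$ held at $(\w^\star,\et^\star)$, the inner loop converges locally to $\x^\star$ at a horizon-free linear rate.
\end{theorem}

\begin{proof}
Fix $\alpha$ and $r_1$ as in Lemma~\ref{lem:outer}, so that $\sum_tW_t^2\le C$. Let $\rho\ge\rho_1$, and let $\beta=r+1/\rho\le1$ be small.

We first show that all iterations are confined. For every center we have $\|\e^0\|\le Cr$ and $\|\uu^0\|+\|\Om\e^0-\vv^0\|\le C/\rho$. By Lemma~\ref{lem:inner}, $\sigma_1\le C\beta$, the first iteration is confined, and $\|\e^1\|+\|\bm\gamma^1\|\le C\beta$. Since $\et^0,\et^1\in\cB$, also $\|\uu^1\|+\|\s^1\|\le C/\rho$.

The definition of $\bm\gamma^1$ now gives $\|\Om^\top\dd^1\|\le C/\rho$. By \eqref{eq:feas}, $\dd^1$ is within $\|\s^1\|+\|\Om\e^0-\vv^0\|\le C/\rho$ of the range of $\Om$. As $\|\Om^+\|\le\chi$, we get $\|\dd^1\|\le C/\rho$. Thus $Y_1\le C\beta$, and \eqref{eq:lup} gives $\ell_1\le C\beta$.

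If iterations $1,\dots,n$ are confined, then \eqref{eq:out2} with $j=1$ and \eqref{eq:in2} give
\[
\|\e^n\|+\sigma_{n+1}/(1-\vartheta)\le C\sqrt\beta
\]
for every center, with $C$ independent of $n$. Choose $r$ and $\rho_0$ so that the right side is at most $r_1$. By Lemma~\ref{lem:inner}(c) and induction, every iteration is confined.

Now let $Z_j=\sum_{k\ge j}Y_k$. By \eqref{eq:out1} and \eqref{eq:out2}, $Z_j\le C\rho Y_j=C\rho(Z_j-Z_{j+1})$. Hence
\[
Y_k\le Z_k\le C\rho Y_1\big(1-1/(C\rho)\big)^{k-1}.
\]
Take the center $t$. Lemma~\ref{lem:inner} and \eqref{eq:onestep} give $Y_1\le C\rho D_t^2$, so $\sqrt{\rho Y_k}\le C\rho^{3/2}(1-c/\rho)^kD_t$. By \eqref{eq:out1} and \eqref{eq:feas}, each of $\|\e^k\|$, $\|\vv^k\|$, and $\|\bW(\et^k-\et^{k-1})\|=\rho\|\s^k\|$ is at most $C\sqrt{\rho Y_k}$. Summing the dual increments proves \eqref{eq:main}, because $W_t=1$. Letting $k\to\infty$ in \eqref{eq:grad} shows that $\et^\infty\in\cM$.

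Finally, with $(\w,\et)=(\w^\star,\et^\star)$, the pass \eqref{eq:pass} fixes $\x^\star$ and has the derivative $\bB^{-1}\bS$ there. Near $\x^\star$ it therefore reduces $|\bxi-\x^\star|$ by the factor $\vartheta$.
\end{proof}

The radius $r$ is independent of $\rho$ as well as of $T$. The form of $D_t$ shows that the influence of an initial error decays exponentially both in $k$ and along the time axis. Squaring \eqref{eq:main} and summing over $t$ gives the same estimate in the Euclidean norm.

\section{Necessity and Explicit Penalties}\label{sec:ext}

\subsection{Necessity of the Assumptions}

\begin{theorem}[Converse]\label{thm:nec}
Let $\x^\star$ be a local minimizer satisfying Assumption~\ref{as:reg}. Fix $\rho>0$ with $\bB\succeq\nu\bI\succ0$, and let $0<q<1$.
\begin{enumerate}
\item[(a)] Suppose that for $i_k\equiv1$, every admissible start with $\|\x^0-\x^\star\|\le r$, and every $\et^\star\in\cM$,
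\begin{equation}\label{eq:stab}
\|\x^k-\x^\star\|\le C_0q^k\|(\x^0,\w^0,\et^0)-(\x^\star,\w^\star,\et^\star)\|,\qquad k\ge1 .
\end{equation}
Then Assumption~\ref{as:eb} holds.
\item[(b)] Suppose that the inner loop with $(\w,\et)=(\w^\star,\et^\star)$ satisfies $\|\bxi^j-\x^\star\|\le C_0q^j\|\bxi^0-\x^\star\|$ for all $\bxi^0$ near $\x^\star$. Then Assumption~\ref{as:gn} holds.
\item[(c)] If some multiplier satisfies $|\eta_i^\star|<\lambda$ whenever $w_i^\star=0$, then the hypothesis of (a) alone also implies Assumption~\ref{as:gn}.
\end{enumerate}
The resulting $\mu$ and the reduced radius in Assumption~\ref{as:eb} depend only on $L,\omega,R,\chi,\rho,\nu,r,C_0$, and $q$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:nec}.\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:outer} supply all hypotheses of (a) and (b). Consider, then, any family of problems with local minimizers that satisfy Assumption~\ref{as:reg} with common constants and a common $\chi$. \emph{There is a penalty for which the matrices $\bB$ are uniformly invertible and both loops converge as in Theorem~\ref{thm:main}, uniformly over the family, if and only if Assumptions \ref{as:eb} and \ref{as:gn} hold uniformly.}

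\subsection{Explicit Conditions on the Penalty}
We have not optimized the threshold $\rho_0$ in Theorem~\ref{thm:main}. If the multiplier is also initialized well, the condition on $\rho$ can be made explicit. Given $\et^\star\in\cM$ and $\delta>0$, let
\[
\cK=\{\vv:\ \lambda|v_i|-\eta_i^\star v_i\le\delta|v_i|\ \text{ for all $i$ with }w_i^\star=0\}.
\]
This closed convex cone is a product of lines, half-lines, and copies of $\{0\}$. Critical cones enlarged by such a margin are familiar from optimal control \cite{DHPY}.

\begin{theorem}[Explicit penalty]\label{thm:sharp}
Let Assumption~\ref{as:reg} hold. Let either $i_k\equiv1$ and $\kappa=1/2$, or $i_k\equiv\infty$ and $\kappa=1$. Suppose that, for some $\mu>0$,
\begin{align}
\z^\top\bH\z+\frac\rho2\dist^2(\Om\z,\cK)&\ge\mu\|\z\|^2\quad\text{for all }\z,\label{eq:P}\\
2\bM-\bH+\kappa\rho\,\Om^\top\Om&\succeq\mu\bI.\label{eq:G}
\end{align}
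Then there are $r,\alpha,C>0$ and $q<1$, depending only on $L,\omega,R,\chi,\mu,\delta,\rho$, with the following property. For every start with $\max_tD_t\le r$, the method is well defined, $\et^k\to\et^\infty\in\cM$, and the left side of \eqref{eq:main} is at most $Cq^kD_t$. The statement becomes false if the factor $1/2$ in \eqref{eq:P} or either value of $\kappa$ is increased.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:sharp} for convergence and Section~\ref{sec:phase} for optimality.\end{proof}

In particular, every $\rho>0$ works when $\mu\bI\preceq\bH\preceq2\bM-\mu\bI$. The factor $1/2$ in \eqref{eq:P} agrees with the tight bound of Themelis and Patrinos \cite{TP} for surjective operators. The value $\kappa=1/2$ is the counterpart of the optimal indefinite proximal term of He, Ma, and Yuan \cite{HMY} for convex problems.

\subsection{Computational Complexity}
Every start allowed in Theorem~\ref{thm:main} has $D_t\le C$. With $\rho=\rho_0$ and one pass per iteration, $\mathcal O(\log(1/\varepsilon))$ passes therefore give accuracy $\varepsilon$ at all time steps simultaneously. If $n_y$ and $p_t$ are $\mathcal O(n_x)$, the \emph{total} cost is $\mathcal O(n_x^3T\log(1/\varepsilon))$ arithmetic operations and $\mathcal O(T\log(1/\varepsilon))$ evaluations of the model functions and their Jacobians. The implied constants are horizon-free.

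\section{Analytical Examples}\label{sec:ex}

\subsection{Well-Conditioned Models with Small Noise}
The assumptions can be checked at the true trajectory $\x^\circ$ rather than at the unknown estimate. The condition $\bG(\x^\circ)\succeq\mu\bI$ below says that the joint posterior covariance of the linearized model has norm at most $1/\mu$.

\begin{corollary}\label{cor:noise}
Let the bounds of Assumption~\ref{as:reg} hold on the tube of radius $R$ about $\x^\circ$. Let the first and second derivatives of each $\bm\phi_t$ have norm at most $L$ there, and let $\bG(\x^\circ)\succeq\mu\bI$. There is a horizon-free $\beta_0>0$ such that, if
\[
\beta=\max_t\big(\|\bm\phi_t(\x^\circ)\|+\lambda\sqrt{p_t}\big)\le\beta_0,
\]
then $F$ has a local minimizer $\x^\star$ with $\|\x^\star-\x^\circ\|_{\max}\le C\beta$. The conclusion of Theorem~\ref{thm:main} holds for all admissible starts in a tube of horizon-free radius about $\x^\circ$.
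\end{corollary}
\begin{proof}
On the tube of radius $R'\le R$ about $\x^\circ$ we have $\|\bH(\x)-\bG(\x)\|\le2L\max_t\|\bm\phi_t(\x)\|\le C(\beta+R')$. For small $R'$ and $\beta_0$, both $\bH(\x)$ and $2\bM(\x)-\bH(\x)$ are thus at least $(\mu/2)\bI$ there.

Let $\x^\star$ minimize $F$ over this tube. The tube is a product over $t$, so there is $\et\in\cB$ with $\ip{(\nabla\theta_1(\x^\star)+\Om^\top\et)_t}{\x_t^\star-\x_t^\circ}\le0$ for every $t$. Multiply by $W_t^2$ and sum. With $\e=\bW(\x^\star-\x^\circ)$, $\alpha=\mu/(16L)$, and \eqref{eq:conj} below, we obtain
\[
\tfrac\mu4\|\e\|^2\le\ip{\bW(\nabla\theta_1(\x^\star)-\nabla\theta_1(\x^\circ))}{\e}\le\|\bW(\nabla\theta_1(\x^\circ)+\Om^\top\et)\|\,\|\e\|\le C\beta\|\e\| .
\]
Hence $\|\x^\star-\x^\circ\|_{\max}\le C\beta\le R'/2$ for small $\beta_0$. By strong convexity, Assumptions \ref{as:reg}--\ref{as:gn} hold at $\x^\star$ with $R'/2$ and $\mu/2$. Reduce $\beta_0$ so that $C\beta_0\le r/2$, and apply Theorem~\ref{thm:main}.
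\end{proof}

Suppose that the actual noises and the initial error are centered Gaussian with $\varsigma^2$ times their nominal covariances, and that $\lambda\sqrt{p_t}\le\beta_0/2$. Then $\bm\phi_t(\x^\circ)\sim\mathcal N(0,\varsigma^2\bI)$. For fixed dimensions and small $\varsigma$, a union bound gives $\beta\le\beta_0$ with probability at least $1-T\exp(-c/\varsigma^2)$. The noise condition thus permits horizons that are exponential in $\varsigma^{-2}$. By contrast, a start with error $\varsigma$ per step lies in a fixed Euclidean ball only if $T=\mathcal O(\varsigma^{-2})$.

\subsection{A Phase Measurement}\label{sec:phase}
Take $T=n_x=1$, a prior with mean $0$ and variance $1$, $\mathbf h_1(x)=(\cos x,\sin x)$, $\mathbf R_1=\bI$, and $\mathbf y_1=(b,0)$. Let $\Om=1$, $\tau=0$, and $\lambda>|b|$. Up to a constant,
\[
\theta_1(x)=\tfrac12x^2-b\cos x,\qquad \bG\equiv2,\qquad\bH=1+b .
\]
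The only stationary point of $F$ is $x^\star=0$, with $\eta^\star=0$, and $\cK=\{0\}$ for $\delta<\lambda$. Conditions \eqref{eq:P} and \eqref{eq:G} read $1+b+\rho/2>0$ and $3-b+\kappa\rho>0$. Stability is lost just beyond each boundary.
\begin{enumerate}
\item For $i_k\equiv\infty$ and $1+b+\rho>0$, the map $\eta^k\mapsto\eta^{k+1}$ has slope $(1+b)/(1+b+\rho)$ at zero. This is less than $-1$ if $1+b+\rho/2<0$.
\item The inner loop has slope $(1-b)/(2+\rho)$ at the solution. This is less than $-1$ if $3-b+\rho<0$.
\item For $i_k\equiv1$, the linearized iteration has an eigenvalue below $-1$ if $3-b+\rho/2<0$, by \eqref{eq:pencil} below.
\end{enumerate}
Taking $b<-1$ in the first case and $b>3$ in the others makes the remaining condition hold. This proves the optimality claim in Theorem~\ref{thm:sharp}.

Now let $b=-4$, $\lambda=5$, and $\rho=11/2$. The objective is coercive, $\theta_1'$ is Lipschitz with constant $5<\rho$, and $|\theta_1''-2|\le5<2+\rho$. Thus the hypotheses of \cite[Lemma~3]{GTS} hold in the full-column-rank case. The inner loop is a global contraction with factor $2/3$.

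With $i_k\equiv\infty$, the variable $z^k=w^k+\eta^k/\rho$, $k\ge1$, follows a continuous scalar map. This map is analytic and nonconstant on each of the three intervals separated by $\pm\lambda/\rho$. Its only fixed point is $0$, where the slope is $-6/5$. A convergent orbit must therefore hit $0$ exactly, which happens for only countably many $z^1$. For the cold start, $z^1$ is a strictly increasing function of $x^0$. Hence IEKS-ADMM fails to converge for all but countably many $x^0$, and the hypotheses in \cite{GTS} are not sufficient.

\section{Conclusion}
We have shown that a uniform error bound and a one-sided curvature condition on the null space of the analysis operator characterize horizon-free local linear convergence of IEKS-ADMM. Under these conditions, one smoother pass per iteration and a zero initial multiplier give a total cost that is linear in the length of the record. The proofs use that the penalty is polyhedral, positively homogeneous, and separable in time. Group penalties and penalties that couple different time steps are not covered.

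\appendices

\section{Proof of Lemma \ref{lem:growth}}\label{ap:growth}
For this proof, translate so that $\x^\star=0$ and $F(0)=0$. Write $F=\theta_1+\psi$ with $\psi$ convex. For $\|\x\|\le R/2$, let
\[
\Psi(\x)=\mathop{\arg\min}_{\z}\ \theta_1(\x)+\ip{\nabla\theta_1(\x)}{\z-\x}+\tfrac L2\|\z-\x\|^2+\psi(\z).
\]
This proximal gradient map fixes $0$ and is $2$-Lipschitz. The minimized function is $L$-strongly convex and majorizes $F$ on the ball of radius $R$. Comparison with $\z=\x$ and $\z=0$ gives
\[
F(\Psi(\x))\le F(\x)-\tfrac L2\|\Psi(\x)-\x\|^2,\qquad F(\Psi(\x))\le L\|\x\|^2 .
\]
Optimality gives $\dist(0,\partial F(\Psi(\x)))\le2L\|\Psi(\x)-\x\|$. By Assumption~\ref{as:eb}, $\|\x\|\le(1+2L/\mu)\|\Psi(\x)-\x\|$. Hence
\begin{equation}\label{eq:pg}
c_0\|\x\|^2\le F(\x)-F(\Psi(\x)),\qquad c_0=\tfrac L2(1+2L/\mu)^{-2}.
\end{equation}

Put $K=\sqrt{L/c_0}\ge1$ and $R_1=R/(8K)$. Call $\x$ \emph{good} if $\|\x\|\le R_1$ and all iterates $\z^j=\Psi^j(\x)$ have norm at most $R/4$. For a good point, \eqref{eq:pg} gives $\z^j\to0$ and $F(\z^j)\downarrow0$. Consequently $c_0\|\x\|^2\le F(\x)$, and $c_0\|\z^j\|^2\le F(\z^1)\le L\|\x\|^2$ for $j\ge1$. So the orbit of a good point actually stays in the ball of radius $R/8$. It remains to show that every point of norm at most $R_1$ is good.

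Points near $0$ are good. Indeed, choose $s\in(0,R/4]$ with $F\ge0$ on the ball of radius $s$, and let $\|\x\|\le s/(4K)$. If $\z^0,\dots,\z^j$ have norm at most $K\|\x\|$, then $\z^{j+1}$ and $\z^{j+2}$ have norm at most $s$. Thus $c_0\|\z^{j+1}\|^2\le F(\z^{j+1})\le F(\z^1)\le L\|\x\|^2$, which continues the induction.

The set of good points is closed, by continuity of $\Psi$. It is also relatively open in the ball of radius $R_1$. This is because a good orbit stays within radius $R/8$ and, after finitely many steps, enters the interior of the neighborhood just found. Since the ball is connected, all its points are good.

The last claim follows from Taylor's formula, because $\psi$ is constant along $\ker\Om$. \hfill$\square$

\section{Proof of Lemma \ref{lem:tube}}\label{ap:tube}
For a block tridiagonal $\bX$, write $\bX_W=\bW\bX\bW^{-1}$. Only the two off-diagonals change, by factors in $[\exp(-\alpha),\exp(\alpha)]$. Thus
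\begin{equation}\label{eq:conj}
\|\bX_W-\bX\|\le2(\exp(\alpha)-1)\|\bX\|\le4\alpha\|\bX\|.
\end{equation}

Put $\z=\x-\x^\star$ and $\ze=\nabla\theta_1(\x)+\Om^\top\et$, and define
\[
h_t=\tfrac12\ip{\z_t}{(\bH\z)_t},\qquad b_t=\ip{\et_t-\et_t^\star}{\Om_t\x_t}\ge0 .
\]
Extend these sequences by zero to $t\in\mathbb Z$. Fix an integer $K\ge2$, and consider a window $I=\{j,\dots,j+K-1\}$ with $\partial I=\{j-1,j,j+K-1,j+K\}$. Let $(\x^I,\et^I)$ equal $(\x,\et)$ on $I$ and $(\x^\star,\et^\star)$ elsewhere. If $\sqrt Kr_0\le R_1$, then Assumption~\ref{as:eb} and Lemma~\ref{lem:growth} apply to $\x^I$.

By separability, $\ze^I=\nabla\theta_1(\x^I)+\Om^\top\et^I$ belongs to $\partial F(\x^I)$. Block $t$ of the gradient involves only the times $t-1,t,t+1$. So $\ze^I$ differs from the restriction of $\ze$ to $I$ only on $\partial I$, by a vector of squared norm at most $L^2\sum_{\partial I}\|\z_t\|^2$. Hence
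\begin{equation}\label{eq:win1}
\mu^2\sum_I\|\z_t\|^2\le2\sum_I\|\ze_t\|^2+2L^2\sum_{\partial I}\|\z_t\|^2 .
\end{equation}

Next, $g(\Om\x^I)-g(\w^\star)+\ip{\nabla\theta_1(\x^\star)}{\x^I-\x^\star}=\sum_Ib_t$. The quadratic Taylor term of $\theta_1$ differs from $\sum_Ih_t$ only by the two couplings across the ends of $I$. The remainder is at most $\frac12\omega(r_0)\sum_I\|\z_t\|^2$. If $\omega(r_0)\le c_0$, Lemma~\ref{lem:growth} therefore gives
\begin{equation}\label{eq:win2}
\frac{c_0}2\sum_I\|\z_t\|^2\le\sum_I(h_t+b_t)+L\sum_{\partial I}\|\z_t\|^2 .
\end{equation}

Multiply \eqref{eq:win1} and \eqref{eq:win2} by $W_j^2\exp(-2\alpha K)/K$ and sum over $j\in\mathbb Z$. In the sums over $I$, time $t$ receives a total coefficient between $\exp(-4\alpha K)W_t^2$ and $W_t^2$. In the sums over $\partial I$, it receives at most $4W_t^2/K$. By \eqref{eq:conj},
\[
\sum_tW_t^2|h_t|\le C\|\e\|^2,\qquad\sum_tW_t^2h_t=\tfrac12\ip{\e}{\bH_W\e}\le\tfrac12\ip{\e}{\bH\e}+C\alpha\|\e\|^2 .
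\]
Since $b_t\ge0$, we obtain, with $C$ independent of $K$,
\begin{align*}
(\mu^2-C\alpha K-C/K)\|\e\|^2&\le2\|\bW\ze\|^2,\\
(c_0/2-C\alpha K-C/K)\|\e\|^2&\le\tfrac12\ip{\e}{\bH\e}+\sum_tW_t^2b_t .
\end{align*}
Choose first $K$ large, and then $\alpha_0$ and $r_0$ small. \hfill$\square$

\section{Proof of Lemma \ref{lem:inner}}\label{ap:inner}
The hypothesis gives $\bB\succeq\nu\bI$ and $|\z^\top\bS\z|+\nu\|\z\|^2\le\z^\top\bB\z$. Since $\|\bS\|\le2L$,
\[
\|\bB^{-1/2}\bS\bB^{-1/2}\|\le\vartheta_0=(1+\nu/(2L))^{-1}.
\]
For $\bE=\bB^{-1}\bS$ and $j\ge1$, it follows that $\|\bE^j\|\le(2L/\nu)\vartheta_0^{j-1}$. The norm $|\z|=\sum_{j\ge0}\|\bE^j\z\|$ then satisfies $\|\z\|\le|\z|\le C\|\z\|$ and $|\bE\z|=|\z|-\|\z\|\le(1-1/C)|\z|$.

Let $\bxi,\bxi'\in\cT(r_1)$, and let $\bar\bH$ be the average of the Hessian over the segment between them. By \eqref{eq:conj}, $\|\bar\bH_W-\bH\|\le\epsilon$ and $\|\bM(\bxi)_W-\bM\|\le\epsilon$. The term $\rho\Om^\top\Om$ commutes with $\bW$, so $\|\bB(\bxi)_W-\bB\|\le\epsilon$ for every $\rho$. For small $\epsilon_0$, the matrix $\bB(\bxi)$ is thus invertible, and $\|\bB(\bxi)_W^{-1}-\bB^{-1}\|\le C\epsilon$. From $\Om^\top=\Om^\top\Om\Om^+$ we get
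\begin{equation}\label{eq:gain}
\|\rho\bB(\bxi)_W^{-1}\Om^\top\|=\|(\bI-\bB(\bxi)_W^{-1}\bM(\bxi)_W)\Om^+\|\le C .
\end{equation}
Part (a) follows, because $\bW\nabla f_1(\x^0)=\bW(\nabla\theta_1(\x^0)-\nabla\theta_1(\x^\star))+\rho\Om^\top(\uu^0+\Om\e^0-\vv^0)$.

If a pass for $f_k$ maps $\bxi$ to $\bxi'$, then exactly
\begin{equation}\label{eq:after}
\nabla f_k(\bxi')=(\bar\bH-\bM(\bxi))(\bxi'-\bxi).
\end{equation}
The next weighted step for $f_k$ is therefore $\bB(\bxi')_W^{-1}(\bM(\bxi)-\bar\bH)_W$ times the previous one. This matrix is within $C\epsilon$ of $\bE$. For small $\epsilon_0$, its norm with respect to $|\cdot|$ is less than a fixed $\vartheta<1$.

So, as long as the points stay in $\cT(r_1)$, the weighted steps of iteration $k$ have norms at most $\sigma_k,\vartheta\sigma_k,\vartheta^2\sigma_k,\dots$. Each new point then satisfies $\|\bW(\bxi-\x^\star)\|\le\|\e^{k-1}\|+\sigma_k/(1-\vartheta)$. Since the center has weight one, induction over the passes proves (c), including the existence of the limit when $i_k=\infty$.

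The same geometric bound and \eqref{eq:after} give the first inequality in \eqref{eq:in1}, where $\nabla f_k(\x^k)=0$ if $i_k=\infty$. The second follows from \eqref{eq:grad}. Finally,
\[
\bW\nabla f_{k+1}(\x^k)=\bW\nabla f_k(\x^k)+\rho\Om^\top(\s^k-\dd^k).
\]
After multiplication by $\bB(\x^k)_W^{-1}$, the first term is, up to sign, one further weighted step for $f_k$. Its norm is at most $\vartheta\sigma_k$. The second term is controlled by \eqref{eq:gain}. This proves \eqref{eq:in2}. \hfill$\square$

\section{Proof of Lemma \ref{lem:outer}}\label{ap:outer}
By Lemma~\ref{lem:growth} and Assumption~\ref{as:gn}, both $\bX=\bH$ and $\bX=2\bM-\bH$ are uniformly positive definite on $\ker\Om$. Split $\z$ orthogonally as $\z'+\z''$ with $\z'\in\ker\Om$. Then $\z^\top\bX\z\ge c\|\z'\|^2-C\|\z''\|^2$ and $\|\z''\|\le\chi\|\Om\z\|$. Hence $\bX+\rho\Om^\top\Om\succeq\nu\bI$ for large $\rho$. These two matrices are $\bB\mp\bS$, so Lemma~\ref{lem:inner} applies.

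Take $\alpha\le\alpha_0$, $r_1\le r_0/2$, $\epsilon\le\epsilon_0$, and $\rho\ge\max(1,4\chi L/r_0)$. The constants below do not depend on $\alpha$, $r_1$, or $\rho$.

\emph{Step 1: Error bounds at the iterates.} We restore feasibility while keeping the subgradient. A correction of this kind is also central in \cite{Lin}. Here homogeneity makes it available everywhere, with the constant $\chi$.

Let $\mathcal P$ be the box whose $i$th side has the endpoints $0$ and $w_i^k$. By \eqref{eq:H1}, there is $\bar\x$ with $\Om\bar\x\in\mathcal P$ and
\[
\|\bar\x_t-\x_t^k\|\le\chi\|\Om_t\x_t^k-\w_t^k\|\le2\chi L/\rho\qquad\text{for all }t .
\]
Then $\bar\x\in\cT(r_0)$, $\et^k\in\partial g(\Om\bar\x)$, and $\|\bW(\bar\x-\x^k)\|\le\chi\|\s^k\|$. Apply \eqref{eq:web} to $(\bar\x,\et^k)$, and use \eqref{eq:grad} and \eqref{eq:in1}. This bounds $\|\e^k\|$, and the definition of $\bm\gamma^k$ then bounds $\rho\|\Om^\top\uu^k\|$:
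\begin{equation}\label{eq:ebk}
\|\e^k\|+\rho\|\Om^\top\uu^k\|\le C(\sigma_k+\rho\sqrt{N_k}).
\end{equation}
With \eqref{eq:lup}, this proves \eqref{eq:out1}. Applying \eqref{eq:wqg} to $(\bar\x,\et^k)$ and moving back to $\x^k$ gives
\begin{equation}\label{eq:llow}
\ell_k\ge c\|\e^k\|^2-C\|\s^k\|\big(\|\s^k\|+\|\e^k\|+\rho\|\Om^\top\uu^k\|\big)\ge c\|\e^k\|^2-CY_k .
\end{equation}

\emph{Step 2: The inner residuals.} From now on, sums without limits run over $j\le k\le n$. Put $\Sigma=\sum N_k$ and $\bar e=\max_{j\le k\le n}\|\e^k\|$. Unrolling \eqref{eq:in2} and using Young's convolution inequality gives $\sigma_k\le\vartheta^{k-j}\sigma_j+\tilde\sigma_k$ with $\sum\tilde\sigma_k^2\le C\Sigma$. Hence $\sum\sigma_k^2\le C(\sigma_j^2+\Sigma)$. By \eqref{eq:ebk}, also $\sum\|\e^k\|^2\le C(\sigma_j^2+\rho^2\Sigma)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cross}
\sum\|\e^k\|\sigma_k\le C\bar e\sigma_j+C(\sigma_j+\rho\sqrt\Sigma)\sqrt\Sigma\le C(\bar e^2+\sigma_j^2+\rho\Sigma).
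\end{equation}

\emph{Step 3: The increments.} This step is a perturbed form of the monotonicity of increments in convex ADMM \cite{HY}. Let $\Pi$ be the orthogonal projector onto the range of $\Om$, let $\Pi^\perp=\bI-\Pi$, and put
\[
O_k=\|\Pi^\perp\dd^k\|^2+\|\Pi\s^k\|^2\le N_k .
\]
Let $j\le k<n$. Subtracting \eqref{eq:grad} at $k$ from \eqref{eq:grad} at $k+1$, and using Lemma~\ref{lem:inner}(b), we find
\[
\|\Pi(\s^{k+1}+\dd^{k+1}-\dd^k)\|\le C(\sigma_k+\sqrt{N_k})/\rho .
\]
By \eqref{eq:feas}, $\Pi^\perp(\dd^{k+1}+\s^{k+1}-\s^k)=0$. So $\dd^{k+1}+\s^{k+1}$ is within $C(\sigma_k+\sqrt{N_k})/\rho$ of $\Pi\dd^k+\Pi^\perp\s^k$, whose squared norm is $N_k-O_k$. Monotonicity gives $N_{k+1}\le\|\dd^{k+1}+\s^{k+1}\|^2$. Therefore
\[
N_{k+1}+O_k\le N_k+C(N_k+\sigma_k^2)/\rho .
\]
Summing, and using $O_n\le N_n$ and Step 2, we obtain
\begin{equation}\label{eq:Osum}
Y_n+\rho\sum O_k\le C(Y_j+\Sigma).
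\end{equation}

\emph{Step 4: The dual increments.} We claim that, for $j\le k<n$,
\begin{equation}\label{eq:dual}
\|\s^k\|^2+\|\s^{k+1}\|^2\le C(O_k+O_{k+1}).
\end{equation}
Since $\Pi^\perp(\s^{k+1}-\s^k)=-\Pi^\perp\dd^{k+1}$, we have $\|\s^{k+1}-\s^k\|^2\le2(O_k+O_{k+1})$.

Let $J$ be the support of $\w^k$ and $I$ its complement. For $i\in J$, the entry $\eta_i^k$ is an endpoint of $[-\lambda,\lambda]$, while $\eta_i^{k-1}$ and $\eta_i^{k+1}$ lie in this interval. Thus $s_i^ks_i^{k+1}\le0$, and $\|\s_J^k\|\le\|\s^{k+1}-\s^k\|$.

On $I$ we have $\s_I^k=(\Om\bW\x^k)_I$. By \eqref{eq:H1} with $\mathcal P=\{\vv:\vv_I=0\}$, there is $\z$ with $(\Om\z)_I=\s_I^k$ and $\|\z\|\le\chi\|\s_I^k\|$. Then
\[
\|\s_I^k\|^2=\ip{\Om\z}{\Pi\s^k}-\ip{(\Om\z)_J}{\s_J^k}\le L\chi\|\s_I^k\|\big(\|\Pi\s^k\|+\|\s_J^k\|\big).
\]
These bounds prove \eqref{eq:dual}.

\emph{Step 5: Descent.} Put $\De=\e^{k+1}-\e^k$. We have $\bW\Om\x^k=\bW\w^k+\s^k$. Also $\ip{\s^{k+1}}{\bW\w^k}\le0$, because $\et^k\in\partial g(\w^k)$ and $\et^{k+1}\in\cB$. Expanding the difference gives
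\[
\ell_{k+1}-\ell_k\le\ip{\bm\gamma^{k+1}}{\De}+\tfrac L2\|\De\|^2-\rho\ip{\dd^{k+1}}{\Om\De}+\rho\ip{\s^{k+1}}{\s^k}.
\]
By \eqref{eq:feas} and Young's inequality, the last two terms together are at most $\frac\rho2(\|\s^{k+1}\|^2+\|\s^k\|^2-\|\dd^{k+1}\|^2)$. Using \eqref{eq:in1} and \eqref{eq:dual}, we get
\[
\ell_{k+1}-\ell_k+\tfrac\rho2N_{k+1}\le C\rho(O_k+O_{k+1})+C\sigma_{k+1}^2+C\epsilon\|\e^{k+1}\|\sigma_{k+1}.
\]
Sum over $j\le k<n$ and insert \eqref{eq:llow}, \eqref{eq:cross}, and \eqref{eq:Osum}. The result is
\[
c\|\e^n\|^2+\tfrac\rho2\Sigma\le\max(\ell_j,0)+C(Y_j+\Sigma)+C\epsilon(\bar e^2+\rho\Sigma).
\]
This also holds with any $n'\in[j,n]$ in place of $n$, and the right side is nondecreasing in $n$. So $c\bar e^2+\frac\rho2\Sigma$ is at most twice the right side. Choose $\alpha$ and $r_1$ small and $\rho_1$ large, so that the terms in $\Sigma$ and $\bar e^2$ are absorbed on the left. Since $\sum Y_k\le C(\rho\Sigma+Y_j)$, \eqref{eq:out2} follows. \hfill$\square$

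\section{Proof of Theorem \ref{thm:nec}}\label{ap:nec}
Here the constants may depend on the quantities listed in the theorem.

(a) Let $\|\x^0-\x^\star\|\le R'$, where $R'\le r$ will be small. Let $\ze=\nabla\theta_1(\x^0)+\Om^\top\et^0$ with $\et^0\in\partial g(\Om\x^0)$. We must show that $\|\x^0-\x^\star\|\le C\|\ze\|$, so we may assume $\|\ze\|\le\|\x^0-\x^\star\|$.

The start with $\w^0=\Om\x^0$ is admissible, and \eqref{eq:H2} gives $\dist(\et^0,\cM)\le C\|\x^0-\x^\star\|$. By \eqref{eq:stab}, there is a fixed $n$ with $\|\x^n-\x^\star\|\le\frac12\|\x^0-\x^\star\|$.

Let $a_k$ be the distance of $(\x^k,\w^k,\et^k)$ from the start. While $\x^k$ lies in a fixed ball about $\x^\star$, we have $\bB(\x^k)\succeq\frac\nu2\bI$ and $\|\nabla f_{k+1}(\x^k)\|\le\|\ze\|+Ca_k$. The updates \eqref{eq:admm} are Lipschitz, and they return $(\w^0,\et^0)$ when given $(\x^0,\w^0,\et^0)$. Hence $a_{k+1}\le C(\|\ze\|+a_k)$. For small $R'$, induction keeps the first $n$ iterates in that ball and gives $a_n\le C\|\ze\|$. Thus $\frac12\|\x^0-\x^\star\|\le a_n\le C\|\ze\|$.

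(b) The derivative of the pass at $\x^\star$ is $\bE=\bB^{-1}\bS$, so $\|\bE^j\|\le C_0q^j$. The eigenvalues of $\bB^{-1/2}\bS\bB^{-1/2}$ are therefore at least $-q$. Hence $\bB+\bS\succeq(1-q)\nu\bI$. On $\ker\Om$, this is Assumption~\ref{as:gn}.

(c) Let $J$ be the support of $\w^\star$ and $I$ its complement, and let $\Om_J$ and $\Om_I$ be the corresponding rows of $\Om$. Near $(\x^\star,\w^\star,\et^\star)$, the relations $\w_I=0$, $\w_J=\Om_J\x$, $\et_J=\et_J^\star$ define admissible starts and are preserved by an iteration. On this affine set the iteration is differentiable at the solution. In the unweighted variables $\e=\x-\x^\star$ and $\uu=(\et-\et^\star)_I/\rho$, its linearization is
\[
\bB(\e^{k+1}-\e^k)+\bH\e^k+\rho\Om_I^\top(\Om_I\e^k+\uu^k)=0,\qquad\uu^{k+1}=\uu^k+\Om_I\e^{k+1}.
\]
By \eqref{eq:stab}, its solutions satisfy $\|\e^k\|\le Cq^k\|(\e^0,\uu^0)\|$.

For $a\le-1$, insert $\e^k=a^k\z$ and $\uu^k=a^{k+1}\Om_I\z/(a-1)$. The second equation holds. The left side of the first equals $-a^k\bX(a)\z$, where
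\begin{equation}\label{eq:pencil}
\bX(a)=(1-a)\bB-\bH-\rho\frac{2a-1}{a-1}\Om_I^\top\Om_I,\qquad
\bX(-1)=2\bM-\bH+\frac\rho2\Om_I^\top\Om_I+2\rho\Om_J^\top\Om_J .
\end{equation}
The symmetric matrix $\bX(a)$ is positive definite as $a\to-\infty$. It cannot be singular for $a\le-1$, since that would give a nondecaying solution. Thus $\bX(-1)\succ0$.

Let $\mu'$ be the least eigenvalue of $\bX(-1)$, with unit eigenvector $\z$. The sequence with $a=-1$ solves the linearized iteration up to a defect of size $\mu'$ per step. Fix $n$ so that the exact solution from the same start has $\|\e^n\|\le1/2$. Then $1/2\le\|\e^n-(-1)^n\z\|\le C\mu'$. Restricting $\bX(-1)$ to $\ker\Om$ gives Assumption~\ref{as:gn}. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{ap:sharp}
Here the constants may also depend on $\rho$ and $\delta$. Since $0\in\cK$, conditions \eqref{eq:P} and \eqref{eq:G} give $\bB\mp\bS\succeq\mu\bI$, so Lemma~\ref{lem:inner} applies. Put $\tilde\bS=\bS$ if $i_k\equiv1$, and $\tilde\bS=0$ if $i_k\equiv\infty$. Write $\bX[\z]=\z^\top\bX\z$. With $\rho'=\max(\rho/2,\rho-\mu/L^2)<\rho$, in both cases
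\begin{equation}\label{eq:PG}
\bH[\z]+\tfrac{\rho'}2\dist^2(\Om\z,\cK)\ge\tfrac\mu2\|\z\|^2,\qquad
(\bH+2\tilde\bS)[\z]+\tfrac{\rho'}2\|\Om\z\|^2\ge\tfrac\mu2\|\z\|^2 .
\end{equation}

Assume for now that the iterations under consideration are confined and satisfy $|\eta_i^k-\eta_i^\star|\le\delta$ for all $i$. Then $\vv^k\in\cK$, because $\lambda|w_i^k|-\eta_i^\star w_i^k=(\eta_i^k-\eta_i^\star)w_i^k$. In the following computation, $\uu^k$ may be centered at any multiplier, while $\cK$ stays fixed.

For $k\ge2$, let $\pi_k=\ip{\dd^k}{\s^k}\ge0$. We augment the usual ADMM Lyapunov function \cite{Boyd} to
\[
V_k=\tfrac12(\bH+\tilde\bS)[\e^k]+\tfrac\rho2(\|\uu^k\|^2+\|\vv^k\|^2)+\tfrac{\rho'}4(\|\s^k\|^2+\pi_k).
\]
It satisfies
\begin{equation}\label{eq:Vlow}
V_k\ge c(\|\e^k\|^2+\|\uu^k\|^2+\|\vv^k\|^2+\|\s^k\|^2).
\end{equation}
For $\tilde\bS=0$, this follows from \eqref{eq:PG} and \eqref{eq:feas}. For $\tilde\bS=\bS$, it follows from $\bH+\bS=\bM\succeq0$ and $\mu\|\e^k\|^2\le\bM[\e^k]+\rho\|\vv^k+\s^k\|^2$.

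\emph{Descent.} Let $\De=\e^{k+1}-\e^k$ and $\bar\e=(\e^{k+1}+\e^k)/2$. By \eqref{eq:grad} and \eqref{eq:after},
\begin{equation}\label{eq:opt}
\|\bH\e^{k+1}+\tilde\bS\De+\rho\Om^\top(\uu^{k+1}+\dd^{k+1})\|\le C\epsilon(\|\e^k\|+\|\e^{k+1}\|).
\end{equation}
Take the inner product of the vector on the left with $\e^{k+1}$. Its first two terms contribute
\[
\tfrac12(\bH+\tilde\bS)[\e^{k+1}]-\tfrac12(\bH+\tilde\bS)[\e^k]+\bH[\bar\e]+\tfrac14(\bH+2\tilde\bS)[\De].
\]
By \eqref{eq:PG}, \eqref{eq:feas}, and the convexity of $\cK$,
\[
\bH[\bar\e]+\tfrac14(\bH+2\tilde\bS)[\De]\ge\tfrac\mu4(\|\e^k\|^2+\|\e^{k+1}\|^2)-\tfrac{\rho'}8U,
\]
where $U=\|\s^{k+1}+\s^k\|^2+\|\dd^{k+1}+\s^{k+1}-\s^k\|^2$. Since $\ip{\uu^{k+1}}{\vv^{k+1}}\ge0$, the remaining term contributes
\[
\rho\ip{\uu^{k+1}+\dd^{k+1}}{\vv^{k+1}+\s^{k+1}}\ge\tfrac\rho2\big(\|\uu^{k+1}\|^2+\|\vv^{k+1}\|^2-\|\uu^k\|^2-\|\vv^k\|^2+N_{k+1}\big)+\rho\pi_{k+1}.
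\]

To bound $U$, note that monotonicity makes $d_i^ks_i^k$, $d_i^{k+1}s_i^{k+1}$, and $(d_i^k+d_i^{k+1})(s_i^k+s_i^{k+1})$ nonnegative. If $d_i^{k+1}s_i^k<0$, the first two facts force $d_i^ks_i^{k+1}\le0$. The third then gives $-d_i^{k+1}s_i^k\le d_i^ks_i^k+d_i^{k+1}s_i^{k+1}$. Hence $-\ip{\dd^{k+1}}{\s^k}\le\pi_k+\pi_{k+1}$, and
\[
U\le2\|\s^{k+1}\|^2+2\|\s^k\|^2+\|\dd^{k+1}\|^2+4\pi_{k+1}+2\pi_k .
\]
Fix $\alpha$ and $r_1$ so that $\epsilon$ is small. Collecting terms yields
\begin{equation}\label{eq:Vdec}
V_{k+1}+\tfrac\mu8(\|\e^k\|^2+\|\e^{k+1}\|^2)+\tfrac{\rho-\rho'}2N_{k+1}\le V_k,\qquad k\ge2 .
\end{equation}

\emph{Invariance.} Center $\uu^k$ at $\et^\star$ and the weights at $t$. Suppose that the standing assumption holds for iterations $1,\dots,n$, where $n\ge0$. Then $\|\e^k\|+\|\uu^k\|+\|\vv^k\|\le CD_t$ for $k\le n$, with $C$ independent of $n$. For $k\le2$ this follows from Lemma~\ref{lem:inner} and \eqref{eq:onestep}, and for larger $k$ from \eqref{eq:Vlow} and \eqref{eq:Vdec}.

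Lemma~\ref{lem:inner} then gives $\sigma_{n+1}\le CD_t$. For small $r$, iteration $n+1$ is thus confined. By \eqref{eq:onestep}, also $\|\et_t^{n+1}-\et_t^\star\|\le CD_t\le\delta$. So the standing assumption holds for all iterations.

\emph{Rate.} Let $V_k^*$ be the minimum of $V_k$ over the multiplier at which $\uu^k$ is centered. By the blockwise form of \eqref{eq:H2} and by \eqref{eq:opt}, some multiplier gives
\[
\|\uu^{k+1}\|\le\chi\|\Om^\top\uu^{k+1}\|\le C(\|\e^k\|+\|\e^{k+1}\|+\|\dd^{k+1}\|).
\]
With \eqref{eq:feas} and \eqref{eq:Vdec}, this shows that
\[
V_{k+1}^*\le C(\|\e^k\|^2+\|\e^{k+1}\|^2+N_{k+1})\le C(V_k^*-V_{k+1}^*).
\]
Hence $V_k^*\le Cq^{2k}D_t^2$ for some $q<1$. By \eqref{eq:Vlow}, the vectors $\e^k$, $\vv^k$, and $\s^k$ have norm at most $Cq^kD_t$. Summing the dual increments, as in the proof of Theorem~\ref{thm:main}, completes the proof. \hfill$\square$

\end{document}
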